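\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{A short derivation of the tangent space under general restrictions
on outcome mean functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li2024} described the orthogonal complement of the tangent space in a
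model that restricts only the conditional mean of an outcome given covariates.
The difficult part of that theorem is to construct submodels that have a given
score and obey the restriction exactly. We do this with one explicit formula.
We follow a standard nonparametric path with the desired score, and correct its
conditional mean by mixing in a normal distribution whose weight is too small
to affect the score. The theorem then follows from a single projection. The
proof needs no truncation, approximating sequences or implicitly defined
exponential tilts, and it dispenses with the moment generating function and
linearity hypotheses of the original. We also treat stricter notions of a
submodel, including those suited to binary outcomes.
\end{abstract}

\section{Introduction}

Let $W=(R,Y)$ consist of covariates $R$ and an outcome $Y\in\real$, and suppose
we observe independent copies of $W$ drawn from a distribution $P^*$. All that
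is known about $P^*$ is that its \emph{outcome mean function}
\[
m^*(r)=\e[Y\mid R=r]
\]
belongs to a given set $\cm$ of square integrable functions. We write
$\cp_{\cm}$ for the set of all distributions with this property.

Such models include parametric and partially linear regression, as well as many
of the assumptions used to combine a randomized trial with observational data.
To find an efficient estimator in one of them, one starts from any influence
function and subtracts its projection onto $\ct_{\cm}^{\perp}$, the orthogonal
complement of the tangent space. The main result of \citet[Theorem~2]{li2024}
identifies this space. Its elements are the products $h(R)(Y-m^*(R))$ in which
$h$ is orthogonal to every direction in which $m^*$ can move within $\cm$.

It is easy to see that these products are orthogonal to all scores. For the
converse, one must produce enough submodels whose mean functions lie exactly in
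$\cm$. Li's proof splits the tangent space into a marginal and a conditional
part and decomposes a candidate score. It truncates one component and restores
two conditional moments, truncates a sequence of paths in $\cm$, and solves for
an exponential tilt at each covariate value, uniformly in that value. It then
differentiates the implicit solution and passes to a limit.

We replace all of these steps by one observation. Along a path indexed by $t$,
moving a mass of $o(t^2)$ leaves the score at $t=0$ unchanged, yet it can
correct the conditional mean exactly. The score and the restriction can
therefore be handled one after the other, and the only equation to solve is
linear.

Section~\ref{sec:main} states the theorem and contains its whole proof.
Section~\ref{sec:strict}, which that proof does not use, considers stricter
notions of a submodel. Related work is discussed in
Section~\ref{sec:discussion}.

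\subsection{An example}

The obstacle is already present in the most familiar model.

\begin{example}[Linear regression]
\label{ex:linear}
Let $R$ be standard normal, let $Y$ be an independent random sign, and take
$\cm=\{r\mapsto\beta r\mid\beta\in\real\}$. For $t\ne0$, no reweighting of the
conditional distribution of $Y$ has mean $tr$ once $|tr|>1$. Li's argument
avoids such covariate values by resetting the mean to $m^*$ there (first
footnote of Appendix~A.2 of that paper). This gives a function of the form
$tr\mathbf{1}(|r|\le a)$, which is no longer in $\cm$. Our construction never
alters the prescribed mean function, so it also closes this gap.
\end{example}

\section{The tangent space and its orthogonal complement}
\label{sec:main}

Expectations are under $P^*$. Let $\ch_R$ be the Hilbert space of square
integrable functions of $R$, and $\ch_W^0$ that of square integrable functions
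of $W$ with mean zero. Put $\eps=Y-m^*(R)$ and $V^*=\e[\eps^2\mid R]$.

\begin{assumption}
\label{as:var}
There are constants $\delta>0$ and $A<\infty$ with $\delta\le V^*\le A$ almost
surely.
\end{assumption}

This is weaker than the conditions of \citet[Appendix~A.2]{li2024}, which are
that $Y$ has a moment generating function near zero and that
\begin{equation}
\label{eq:li}
V^*\le A,\qquad \e[\eps^2\mathbf{1}(|\eps|\le A)\mid R]\ge\delta .
\end{equation}

\begin{definition}
\label{def:mean}
A \emph{mean path} is a family $m_t\in\cm$, indexed by $t$ near $0\in\real$,
such that $m_0=m^*$, the map $t\mapsto m_t(r)$ is differentiable for almost
every $r$, and its derivative $\dot m$ at $t=0$ lies in $\ch_R$. The space
$\cs_{\cm}$ is the closed linear span of these derivatives.
\end{definition}

\begin{definition}
\label{def:sub}
Let $P_t\in\cp_{\cm}$, for $t$ near $0$, have densities $p_t$ with respect to
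some $\sigma$-finite measure $\nu$, with $P_0=P^*$ and $p_0=p^*$. This family
is a \emph{smooth submodel} with \emph{score} $s\in\ch_W^0$ if
\begin{enumerate}
\item[(a)] $\partial_t\log p_t|_{t=0}=s$ almost surely, and
$\bigl\|\sqrt{p_t}-\sqrt{p^*}-\tfrac12ts\sqrt{p^*}\bigr\|_{L^2(\nu)}=o(t)$;
\item[(b)] the outcome mean functions of the $P_t$ form a mean path, and
\begin{equation}
\label{eq:link}
\dot m=\e[\eps s\mid R].
\end{equation}
\end{enumerate}
The tangent space $\ct_{\cm}$ is the closed linear span of the scores.
\end{definition}

Li allows vector parameters. Restricting them to the coordinate axes shows that
this gives the same orthogonal complements. Definition~\ref{def:mean} is
otherwise Li's Definition~1.

For the meaning of smoothness Li refers to \citet{newey1990}. The property that
Li's proof takes from smoothness is (b), which says that the conditional mean
may be differentiated under the integral sign. Indeed, the conditional density
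of $Y$ has score $s-\e[s\mid R]$, and
$\e[Y(s-\e[s\mid R])\mid R]=\e[\eps s\mid R]$. For the submodels it constructs,
that proof checks the existence of a square integrable pointwise score at zero.
In (a) we require differentiability in quadratic mean as well. Newey's
definition also has a continuity requirement near $t=0$. It plays no part in
Li's proof, and imposing it leaves the set of scores unchanged
(Proposition~\ref{prop:more}).

\begin{theorem}[Theorem 2 of \citealp{li2024}, under weaker hypotheses]
\label{thm:main}
Let $\cm\subseteq\ch_R$ be arbitrary and let $P^*\in\cp_{\cm}$ satisfy
Assumption~\ref{as:var}. Then
\begin{equation}
\label{eq:main}
\ct_{\cm}^{\perp}=\{w\mapsto h(r)(y-m^*(r))\mid h\in\cs_{\cm}^{\perp}\},
\end{equation}
where the complements are taken in $\ch_W^0$ and $\ch_R$, respectively.
\end{theorem}

The proof has two steps:
\begin{enumerate}
\item Show that every solution $s$ of \eqref{eq:link} is a score.
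\item Test an element of $\ct_{\cm}^{\perp}$ against two such solutions.
\end{enumerate}

\subsection{Submodels with a prescribed score and mean}

\begin{lemma}
\label{lem:lift}
Suppose a mean path $m_t$ and a function $s\in\ch_W^0$ satisfy \eqref{eq:link}.
Then there is a smooth submodel with score $s$ and outcome mean functions
$m_t$.
\end{lemma}

\begin{proof}
Take $\nu=P^*+P_R^*\times\mathrm{Leb}$, where $P_R^*$ is the true distribution
of $R$. We start from a standard path that ignores the restriction:
\[
q_t=\frac{k(ts)}{\e[k(ts)]}\,p^*,\qquad k(x)=1+\tfrac12\tanh(2x).
\]
Here $\frac12\le k\le\frac32$, $k(0)=k'(0)=1$, and both $k$ and $\sqrt k$ are
Lipschitz. Dominated convergence gives $\e[k(ts)]=1+o(t)$ and
$(\sqrt{k(ts)}-1)/t\to s/2$ in mean square. So $q_t$ satisfies (a) with score
$s$.

Let $\mu_t$ be the outcome mean function of $q_t$. For $0<|t|<1$, let $n_t$ be
the density under which $R$ has the same distribution as under $q_t$, and $Y$
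given $R$ is normal with variance $1$ and mean $\mu_t+(m_t-\mu_t)/t^4$. Define
$p_0=p^*$ and
\begin{equation}
\label{eq:path}
p_t=(1-t^4)\,q_t+t^4\,n_t .
\end{equation}
The two components have the same covariate distribution, so the outcome mean
function of $p_t$ is
\[
(1-t^4)\mu_t+t^4\Bigl(\mu_t+\frac{m_t-\mu_t}{t^4}\Bigr)=m_t .
\]
Thus $P_t\in\cp_{\cm}$ and (b) holds. Both $q_t$ and $n_t$ are bounded by $3$,
so
\[
|p_t-q_t|\le3t^4,\qquad
\int(\sqrt{p_t}-\sqrt{q_t})^2\,d\nu\le\int|p_t-q_t|\,d\nu\le2t^4 .
\]
Hence $p_t$ inherits both parts of (a) from $q_t$.
\end{proof}

\subsection{Projection}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $h\in\ch_R$ we have $h\eps\in\ch_W^0$, since $V^*\le A$. Conditioning on
$R$ gives
\begin{equation}
\label{eq:adjoint}
\e[h\eps s]=\e\bigl[h\,\e[\eps s\mid R]\bigr],\qquad s\in\ch_W^0 .
\end{equation}
If $h\in\cs_{\cm}^{\perp}$ and $s$ is a score, the right side is
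$\e[h\dot m]=0$ by \eqref{eq:link}. So $h\eps\in\ct_{\cm}^{\perp}$.

Conversely, let $g\in\ct_{\cm}^{\perp}$ and put $h=\e[\eps g\mid R]/V^*$. By
the Cauchy--Schwarz inequality $h^2\le\e[g^2\mid R]/\delta$, so $h\in\ch_R$.
The remainder $u=g-h\eps$ satisfies $\e[\eps u\mid R]=0$. By
Lemma~\ref{lem:lift} with the constant mean path, $u$ is a score, so it is
orthogonal to $g$. By \eqref{eq:adjoint} it is also orthogonal to $h\eps$.
Hence $\e[u^2]=0$, that is, $g=h\eps$.

Finally, given any mean path, $s=\dot m\eps/V^*$ lies in $\ch_W^0$ and solves
\eqref{eq:link}. It is a score by Lemma~\ref{lem:lift}, so
$0=\e[gs]=\e[h\dot m]$. Therefore $h\in\cs_{\cm}^{\perp}$.
\end{proof}

\subsection{Further remarks}

Lemma~\ref{lem:lift} identifies the scores themselves, with no closure taken:
they are exactly the solutions of \eqref{eq:link} as $m_t$ ranges over the mean
paths. Since the lemma reproduces the path it is given, the proof also applies
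unchanged to any narrower class of mean paths that contains the constant one,
such as those that are differentiable in mean square.

The convention \eqref{eq:link} is needed for the theorem to be true. Without
it, \eqref{eq:path} with $m_t\equiv m^*$ would make every element of $\ch_W^0$
a score, whatever $\cm$ is.

\section{Stricter notions of a submodel}
\label{sec:strict}

The normal component in \eqref{eq:path} may lie far out in the tail, and
Definition~\ref{def:sub} constrains the density only as $t\to0$. The theorem
does not depend on either an exploding conditional variance or a lack of
smoothness away from zero.

\begin{proposition}
\label{prop:more}
Under Assumption~\ref{as:var}, the submodel in Lemma~\ref{lem:lift} can be
chosen to have either one of the following properties:
\begin{enumerate}
\item[(i)] $\var_{P_t}(Y\mid R=r)\to V^*(r)$ as $t\to0$, for almost every $r$;
\item[(ii)] $p_t(w)$ is continuous in $t$ for $\nu$-almost every $w$, and
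$t\mapsto\sqrt{p_t}\in L^2(\nu)$ is continuously differentiable near $0$, as in
\citet{newey1990}.
\end{enumerate}
Thus Theorem~\ref{thm:main} still holds if either is added to
Definition~\ref{def:sub}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:more}.
\end{proof}

Our submodels can enlarge the support of $Y$, which the model $\cp_{\cm}$
permits. With Definition~\ref{def:mean} as it stands, no proof that uses
submodels differentiable in quadratic mean can avoid doing so.

\begin{example}[Leaving the support is necessary]
\label{ex:support}
Let $R$ be uniform on $(0,1)$, let $Y$ be an independent random sign, and take
$\cm=\{m\mid |m|\le1,\ \int_0^1m=0\}$. Fix a smooth probability density $\beta$
on $\real$ that vanishes outside $[0,1]$. For bounded $f$ and small $t\neq0$,
the function
\[
m_t(r)=t\Bigl\{f(r)-|t|^{-1/2}\beta\bigl(r|t|^{-1/2}\bigr)\int_0^1f\Bigr\}
\]
lies in $\cm$, and it equals $tf(r)$ when $|t|<r^2$. With $m_0=0$ this is a
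mean path with derivative $f$. Such derivatives are dense in $\ch_R$, so all of
Li's hypotheses hold and $\cs_{\cm}^{\perp}=\{0\}$.

Now take any smooth submodel that keeps $Y\in\{-1,1\}$, and let $m_t$ denote
its mean path. The variable $Y-m_t(R)$ has mean zero under both $P_t$ and
$P^*$, and (a) implies $(p_t-p^*)/t\to sp^*$ in $L^1(\nu)$. Since $m_t\to0$
boundedly,
\[
0=\int(y-m_t(r))\,\frac{p_t-p^*}{t}\,d\nu\longrightarrow\e[Ys].
\]
If only these submodels were admitted, $Y$ would be a nonzero element of
$\ct_{\cm}^{\perp}$ and \eqref{eq:main} would fail.
\end{example}

For an outcome that is known to be binary, one does want to preserve the
support. The failure in Example~\ref{ex:support} comes from mean paths that are
differentiable pointwise but not in mean square. Once these are excluded,
bounded reweightings of $P^*$ suffice, and they are again explicit.

\begin{proposition}
\label{prop:bounded}
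Suppose \eqref{eq:li} holds. In Definition~\ref{def:mean}, require also that
$t\mapsto m_t\in\ch_R$ be differentiable at $0$. In Definition~\ref{def:sub},
require also that $p_t\le Cp^*$ for some constant $C$. Then \eqref{eq:main}
holds for the resulting spaces. The same is true if both
$t\mapsto m_t\in\ch_R$ and $t\mapsto\sqrt{p_t}\in L^2(\nu)$ are further
required to be continuously differentiable.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:bounded}.
\end{proof}

If only pointwise scores are required, as in Li's proof, binary outcomes need
no change to Definition~\ref{def:mean}; see Remark~\ref{rem:binary}.

\section{Discussion}
\label{sec:discussion}

We have shown that the first-order identity \eqref{eq:link} is the only
constraint that a restriction on the outcome mean function places on a score,
and that \eqref{eq:main} follows directly. The formula \eqref{eq:main} is due
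to \citet{li2024}, whose argument extends the treatment of parametric $\cm$ in
\citet[Section~4.5]{tsiatis2006}. We know of no other proof for general $\cm$.

Several ingredients are borrowed. Paths of the form $q_t$ are the textbook way
to obtain arbitrary scores in a nonparametric model
(\citealp[Section~3.2]{bickel1993}; \citealp[Section~25.3]{vdv1998}). The fact
that a small, distant mass can move a mean at will underlies the impossibility
theorem of \citet{bahadur1956}. Our projection step is a shortened form of the
last part of Li's proof, and the truncated residual in
Appendix~\ref{app:bounded} also appears there. Our contribution is to use the
contamination \eqref{eq:path} to enforce the restriction exactly, which removes
the need to approximate either the score or the mean path.

Efficiency bounds under conditional moment restrictions with unknown functions
go back at least to \citet{chamberlain1992}. \citet{chen2018} study the tangent
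spaces of such models, and \citet[Proposition~8]{chen2026} describe the tangent
space of the partially linear model through a constraint on
$\e[\eps s\mid R]$. \citet{graham2026} show, for ill-posed inverse problems,
that the tangent space can depend on whether the unknown function is required
to be differentiable along submodels. The role of \eqref{eq:link} here is
analogous.

\appendix

\section{Proofs for Section~\ref{sec:strict}}

\subsection{Preliminaries}

We use the following standard chain rule, in which $E$ is $\real$ or $\ell^2$.

\begin{lemma}
\label{lem:chain}
Let $x_t\in L^2(\lambda;E)$ for a $\sigma$-finite measure $\lambda$, and
suppose $G_t(w)=F(x_t(w),w)$ lies in $L^2(\lambda)$. Assume $F(\cdot,w)$ is
$L$-Lipschitz and, for each $t$ and almost every $w$, continuously
differentiable near $x_t(w)$. If $t\mapsto x_t$ is differentiable at a point,
or continuously differentiable on an interval, then so is $t\mapsto G_t$, with
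$\dot G_t=\langle\nabla F(x_t),\dot x_t\rangle$.
\end{lemma}
\begin{proof}
Replacing $x_{t+\eta}$ by $x_t+\eta\dot x_t$ changes $G_{t+\eta}$ by $o(\eta)$
in norm. The resulting difference quotients converge almost everywhere and are
dominated by $L|\dot x_t|$, which gives the derivative. For continuity,
\[
\|\dot G_{t'}-\dot G_t\|\le L\|\dot x_{t'}-\dot x_t\|
+\|\langle\nabla F(x_{t'})-\nabla F(x_t),\dot x_t\rangle\|.
\]
The last term tends to zero as $t'\to t$, by dominated convergence along
subsequences on which $x_{t'}\to x_t$ almost everywhere.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:more}}
\label{app:more}

We keep the notation of the proof of Lemma~\ref{lem:lift}.

\medskip\noindent\textbf{Part (i).}
We adapt the mixing weight to the error $e_t=m_t-\mu_t$. Since
$\mu_t=m^*+\e[\eps k(ts)\mid R]/\e[k(ts)\mid R]$, dominated convergence under
the conditional distribution shows that $\mu_t$ has derivative
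$\e[\eps s\mid R]=\dot m$ at zero. So $e_t(r)=o(t)$ for almost every $r$. In
the definitions of $n_t$ and $p_t$, replace $t^4$ by
\[
\pi_t(r)=\frac{t^2\rho_t(r)}{1+\rho_t(r)},\qquad
\rho_t=(t^2+e_t^2/t^2)^{1/2}\to0 .
\]
The outcome mean function is still $m_t$. We have $|p_t-q_t|\le3t^2$, and
$\int|p_t-q_t|\,d\nu\le6\e[\pi_t]=o(t^2)$ by bounded convergence, so (a) still
holds. The conditional variance of the mixture is
\[
(1-\pi_t)\var_{q_t}(Y\mid R)+\pi_t+(1-\pi_t)e_t^2/\pi_t .
\]
The first term tends to $V^*$ by dominated convergence, and
$e_t^2/\pi_t\le\rho_t(1+\rho_t)\to0$.

\medskip\noindent\textbf{Part (ii).}
Since $m_t$ need not be continuously differentiable, we split the correction
into polynomial pieces and give each its own normal component. Restrict $t$ to
a compact interval $I\subset(-1,1)$ around zero and put
\[
D_t=\e[(m_t-Y)k(ts)\mid R]+t^4m_t ,
\]
which is continuous in $t$ for almost every $r$. Enumerate the polynomials in
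$t$ with rational coefficients, and for $j\ge1$ take the first one within
$2^{-j}$ of $D_t(r)$ on $I$. Taking successive differences gives polynomials
$d_j(t,r)$, measurable in $r$, with $\sum_{j\ge1}d_j=D_t$ and
$\sum_{j\ge1}|d_j|\le|D_t|+2$. Define the functions of $r$
\[
L_j=2^j\bigl(1+\max_I|d_j|+\max_I|\partial_td_j|\bigr),\qquad
v_j=2^{-j}L_j^{-2},\qquad v_0=1-\sum_{j\ge1}v_j>0 .
\]
For $t\ne0$, let $n_{j,t}$ be the density under which $R\sim P_R^*$ and $Y$
given $R$ is normal with mean $\xi=d_j/(t^4v_j)$ and standard deviation
$\sigma=2^{-j}/(t^4v_j)\ge1$. For $j=0$ use the standard normal. Set $p_0=p^*$
and
\[
p_t=\frac{\tilde p_t}{\e[k(ts)]+t^4},\qquad
\tilde p_t=k(ts)p^*+t^4\sum_{j\ge0}v_jn_{j,t}.
\]
The outcome is integrable because $\sum_{j\ge1}(|d_j|+2^{-j})\le|D_t|+3$, and
its conditional mean is
\[
\frac{\e[Yk(ts)\mid R]+D_t}{\e[k(ts)\mid R]+t^4}=m_t .
\]
Since $n_{j,t}\le1$, the second term of $\tilde p_t$ is continuous in $t$, is
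at most $t^4$, and has integral $t^4$. So $p_t(w)$ is continuous in $t$, and
(a) follows as in Lemma~\ref{lem:lift}.

The normalizing constant is continuously differentiable, so it remains to treat
$\sqrt{\tilde p_t}$. The square root of a normal density is continuously
differentiable in $(\xi,\sigma)$ as an element of $L^2(dy)$, and its partial
derivatives have norm at most $1/\sigma$. For $j\ge1$ we have
$(|\partial_t\xi|+|\partial_t\sigma|)/\sigma\le4L_j/|t|$. Put
$a_j(t)=t^2\sqrt{v_jn_{j,t}}$ and $a_j(0)=0$. For fixed $r$ and $j\ge0$, this
function is therefore continuously differentiable in the conditional $L^2$
norm, with derivative of norm at most $6|t|2^{-j/2}$. By dominated convergence,
$a(t)=(a_j(t))_{j\ge0}$ is continuously differentiable in $L^2(\nu;\ell^2)$,
with derivative $O(t)$.

Now $\sqrt{\tilde p_t}$ is the $\ell^2$ norm of the vector
$(\sqrt{k(ts)p^*},a(t))$, whose first entry is continuously differentiable by
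Lemma~\ref{lem:chain}. The norm is $1$-Lipschitz and smooth away from the
origin. So Lemma~\ref{lem:chain} gives continuous differentiability on
$\{p^*>0\}$ for all $t$, and on $\{p^*=0\}$ for $t\ne0$. On the latter set
$\sqrt{\tilde p_t}$ has norm $O(t^2)$ and its derivative has norm $O(t)$, which
settles $t=0$. \qed

\subsection{Proof of Proposition~\ref{prop:bounded}}
\label{app:bounded}

The inclusion $\supseteq$ follows from \eqref{eq:adjoint} as before. For the
converse, let $\psi=\eps\mathbf{1}(|\eps|\le A)$ and
$b=(\psi-\e[\psi\mid R])/\e[\eps\psi\mid R]$. By \eqref{eq:li},
\[
|b|\le K:=2A/\delta,\qquad \e[b\mid R]=0,\qquad \e[\eps b\mid R]=1 .
\]
Fix $g\in\ct_{\cm}^{\perp}$ and put $h=\e[gb\mid R]\in\ch_R$. For bounded
$f(W)$, the function $u=f-\e[f]-b\,\e[\eps f\mid R]$ is bounded, has mean zero,
and satisfies $\e[\eps u\mid R]=0$. So $(1+tu)p^*$ is a submodel with mean
function $m^*$ and score $u$, and it meets all the added requirements. Hence
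\[
0=\e[gu]=\e[f\,(g-h\eps)].
\]
As $f$ is arbitrary, $g=h\eps$.

Next take a mean path and write $\Delta_t=m_t-m^*$. Let $\chi:\real\to[0,1]$ be
smooth, equal to $1$ near zero, and zero outside $[-1/(2K),1/(2K)]$. Define
\[
F(x,w)=\chi(x)\sqrt{|1+xb(w)|},\qquad G_t(w)=F(\Delta_t(r),w),\qquad
p_t=\frac{G_t^2}{\e[G_t^2]}\,p^* .
\]
Then $\e[G_t^2\mid R]=\chi(\Delta_t)^2$ and
$\e[\eps G_t^2\mid R]=\chi(\Delta_t)^2\Delta_t$. The factor $\chi$ thus changes
only the covariate distribution, which is unrestricted, and $m_t$ is an outcome
mean function of $P_t$.

The functions $F$ and $\partial_xF$ are bounded and continuous in $x$. By
Lemma~\ref{lem:chain}, $G_t$ is differentiable in mean square at zero, and it
is continuously differentiable when $m_t$ is. Since $G_0=1$ and
$\dot G_0=\dot mb/2$ has mean zero, $\e[G_t^2]=1+o(t)$. Also, for almost every
$w$ we have $G_t^2=1+\Delta_tb$ once $t$ is small. So $p_t$ meets all the
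requirements and has score $\dot mb$. It follows that
$0=\e[g\dot mb]=\e[h\dot m]$, and hence $h\in\cs_{\cm}^{\perp}$. \qed

\begin{remark}
\label{rem:binary}
Suppose the model keeps $Y\in\{0,1\}$, the functions in $\cm$ take values in
$[0,1]$, and only the pointwise part of (a) is required. For every mean path of
Definition~\ref{def:mean}, $(1+\Delta_tb)p^*$ is then already a density, namely
that of a Bernoulli outcome with mean $m_t$. Its score is $\dot mb$. So the
argument above gives \eqref{eq:main} with no cutoff $\chi$ and no mean square
condition.
\end{remark}

\begin{thebibliography}{10}

\bibitem[Bahadur and Savage(1956)]{bahadur1956}
R.~R. Bahadur and L.~J. Savage.
The nonexistence of certain statistical procedures in nonparametric problems.
\emph{Annals of Mathematical Statistics}, 27:1115--1122, 1956.

\bibitem[Bickel et~al.(1993)]{bickel1993}
P.~J. Bickel, C.~A.~J. Klaassen, Y.~Ritov, and J.~A. Wellner.
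\emph{Efficient and Adaptive Estimation for Semiparametric Models}.
Johns Hopkins University Press, 1993.

\bibitem[Chamberlain(1992)]{chamberlain1992}
G.~Chamberlain.
Efficiency bounds for semiparametric regression.
\emph{Econometrica}, 60:567--596, 1992.

\bibitem[Chen and Santos(2018)]{chen2018}
X.~Chen and A.~Santos.
Overidentification in regular models.
\emph{Econometrica}, 86:1771--1817, 2018.

\bibitem[Chen et~al.(2026)]{chen2026}
Y.~Chen, E.~H. Kennedy, and S.~Balakrishnan.
On the equivalence between Neyman orthogonality and pathwise differentiability.
arXiv:2603.15817, 2026.

\bibitem[Graham and Rotnitzky(2026)]{graham2026}
E.~Graham and A.~Rotnitzky.
On local inference for functionals of ill-posed inverse problems.
arXiv:2610.19350, 2026.

\bibitem[Li(2024)]{li2024}
H.~H. Li.
Efficient estimation and data fusion under general semiparametric restrictions
on outcome mean functions.
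arXiv:2406.06941, 2024.

\bibitem[Newey(1990)]{newey1990}
W.~K. Newey.
Semiparametric efficiency bounds.
\emph{Journal of Applied Econometrics}, 5:99--135, 1990.

\bibitem[Tsiatis(2006)]{tsiatis2006}
A.~A. Tsiatis.
\emph{Semiparametric Theory and Missing Data}.
Springer, 2006.

\bibitem[van~der Vaart(1998)]{vdv1998}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
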